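# Gradual Rollout for Average Reward Inference from a Single Bandit Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** After one deployment of a bandit algorithm, we would like a confidence interval for its expected average reward. The ordinary t-interval fails for common algorithms, and the guarantees of simulator-based inference require a log much longer than the horizon being evaluated. We determine how much regret it costs to solve this problem by design. For every sequence $\omega_T\to\infty$, we construct an algorithm with worst-case regret at most $\omega_T\sqrt T$ whose t-interval is asymptotically exact, uniformly over environments. This holds for contextual bandits with any finite policy class and no reward model. Variants attain the Lai–Robbins constant in multi-armed bandits and come within a factor $\omega_T$ of the minimax regret in nonparametric bandits. Conversely, if the regret is $O(\sqrt T)$, then no estimator and no light-tailed standard error of order $T^{-1/2}$ give a uniformly normal Wald statistic. We also find the price of precision with $K$ unit-variance Gaussian arms. Up to powers of $\epsilon$, mean squared error $(1+\epsilon^2)/T$ costs regret $\sqrt T\exp\{2\arccos(K^{-1/2})/\epsilon\}$, whatever estimator is used.

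## 1 Introduction

A bandit algorithm is often deployed once, and its average reward is then reported as evidence of how well it works. Praharaj, Chang, Khamaru and Zhang (2026) ask for a confidence interval for the expectation of this number. They show numerically that the t-test fails for Thompson sampling and epsilon-greedy, and they propose Bandit Simulation for Inference (BSI).

Their theorems fix the evaluation horizon and let the amount of logged data grow. They therefore leave open the motivating case of one run evaluated at its own horizon. Since an experimenter can usually choose the algorithm, we ask:

> *Can an algorithm learn almost as fast as possible and still support an exact confidence interval for its own expected reward from one run? How much regret must it give up?*

### 1.1 Motivating Inference Problem

Consider $K\ge2$ arms with means $\mu_a$, the largest being $\mu^*$. An algorithm chooses actions $A_t$ and receives rewards $R_t$ for $T$ rounds. Let $\bar R_T$ and $\hat\sigma^2$ be the sample mean and variance of the rewards. The algorithm's *value* and its t-statistic are
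$$
\theta_T=\mathbb E[\bar R_T],\qquad \mathsf t_T=\sqrt T\,(\bar R_T-\theta_T)/\hat\sigma .
$$
In terms of the noise $M_T=\sum_t(R_t-\mu_{A_t})$ and the pseudo-regret $G_T=\sum_t(\mu^*-\mu_{A_t})$,
$$
T(\bar R_T-\theta_T)=M_T-(G_T-\mathbb EG_T).\tag{1}
$$

The t-test accounts only for $M_T$. If the gaps are fixed and the regret is logarithmic, the second term is negligible. This argument is not uniform, because every algorithm has regret of order at least $\sqrt T$ somewhere. We therefore seek an algorithm whose pseudo-regret is deterministic up to $o(\sqrt T)$ in all environments at once, including those with near ties.

### 1.2 General Inference Objective

We allow contexts. The vectors $(X_t,R_t(1),\dots,R_t(K))$ are i.i.d. from an unknown environment $P$. The algorithm sees $X_t$, chooses $A_t$ and observes $R_t=R_t(A_t)$.

Let $\Pi$ be a finite class of rules $h:\mathcal X\to\{1,\dots,K\}$ that contains the constant rules. Put $V(h)=\mathbb E[R_t(h(X_t))]$ and $V^*=\max_hV(h)$. The *gap* of $h$ is $V^*-V(h)$.

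A distribution $p$ on $\Pi$ has action probabilities $p(a\mid x)=p\{h:h(x)=a\}$. We extend $V$ and its estimates linearly to such distributions. We write $v_0$ for the uniform distribution on the constant rules, and $V_0=V(v_0)$.

If an algorithm uses $p_t$ in round $t$, then (1) holds with
$$
M_T=\sum_{t\le T}\{R_t-V(p_t)\},\qquad G_T=\sum_{t\le T}\{V^*-V(p_t)\}.
$$
Its regret is $\mathcal R_T=T(V^*-\theta_T)$. We call the t-test *uniformly valid* over a class of environments if
$$
\sup_P\ \sup_z\ \big|\mathbb P(\mathsf t_T\le z)-\Phi(z)\big|\longrightarrow0 .
$$
A *Gaussian bandit* has no contexts, only the constant rules, and $N(\mu_a,1)$ rewards with $\mu\in[0,1]^K$.

### 1.3 Contributions

1. **A valid t-test at nearly minimax regret.** We introduce *Gradual Rollout*, which makes the t-test uniformly valid with regret $\omega_T\sqrt T$ for any $\omega_T\to\infty$ (Theorem 1 and Corollary 1). Variants attain the Lai–Robbins constant and nearly minimax nonparametric regret (Corollaries 2 and 3).

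2. **A matching impossibility theorem.** Asymptotic normality of a Wald statistic for $\theta_T$ forces the algorithm to ignore gaps of order $T^{-1/2}$ (Theorem 2). The factor $\omega_T$ in Corollary 1 therefore cannot be removed, even by using a simulator.

3. **The exact exponential price of precision.** We identify, up to powers of $\epsilon$, the least regret at which any estimator has mean squared error $(1+\epsilon^2)/T$ (Theorem 3). Gradual Rollout attains it with the sample mean.

## 2 Related Work

**Inference after adaptive sampling.** Most methods target arm means or the value of a fixed policy. They use adaptive weights (Hadad et al., 2021), stability of the pull counts (Khamaru and Zhang, 2024), or simulation (Cho et al., 2025). Stability does not solve our problem: UCB is stable, yet its pseudo-regret fluctuates on the scale $\sqrt T$ at moderate gaps (Chen and Lu, 2025).

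The closest work on our estimand is that of Praharaj et al. (2026) and Zhang et al. (2022, 2026). The latter papers treat algorithms satisfying smoothness conditions. We know of no earlier result that combines uniformly exact inference on $\theta_T$ with nearly minimax regret.

**Regret versus inference.** Simchi-Levi and Wang (2023) and Ma et al. (2026) establish tradeoffs for treatment effects and other linear functionals of the environment. For a treatment effect with a fixed gap, root-$T$ precision requires linear regret. Praharaj and Khamaru (2025), Chen and Lu (2026) and Wang et al. (2026) study the conflict between low regret and stable allocations. Our estimand changes with the algorithm, and its tradeoff has a different form.

**Techniques we build on.** Soft-max smoothing of optimal values appears in Whitehouse et al. (2025). Our learning phase combines policy elimination (Dudík et al., 2011) with weights resembling the variance bonus of Exp4.P (Beygelzimer et al., 2011). Theorem 2 is in the spirit of Hirano and Porter (2012), whose targets are nondifferentiable, whereas ours is analytic. Reading the information inequality as a differential inequality goes back to Hodges and Lehmann (1951). Hu et al. (2006) apply information bounds to adaptive allocations.

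## 3 Gradual Rollout for Inference with Sub-Gaussian Rewards

**Assumption 1 (Rewards).** Given $X_t$, each $R_t(a)$ has mean in $[0,1]$, 1-sub-Gaussian noise, and variance at least $\sigma_0^2>0$.

A heuristic calculation motivates the design. Suppose two unit-variance arms differ by $y$, and the better one receives a share $S(y)$ of the pulls. The gradient of the value in the two means is $(S+yS',\,1-S-yS')$. The information bound for the value is then
$$
\frac1T\Big(1+\frac{(yS')^2}{S(1-S)}\Big).
$$
This is at most $(1+\epsilon^2)/T$ when the angle $2\arcsin\sqrt S$ moves at speed at most $\epsilon$ in $\log y$. As a share grows from $1/K$ to $1$, its angle travels the distance
$$
D_K=2\arccos(K^{-1/2})\in[\pi/2,\pi).
$$

Our algorithm rolls out a learned policy at this speed. The learned policy has a random value, but for a soft-max policy this value equals a deterministic number plus an *observable* entropy term, up to a negligible error. A short final phase cancels the observable term.

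### 3.1 The Rollout Schedule and the Algorithm

Fix a small $\epsilon>0$ and set
$$
\delta=\epsilon^8,\quad \ell=\frac{\log|\Pi|}{\epsilon^2},\quad \beta=25\sqrt{\frac{K\ell}{\delta^3T}},\quad s=\frac{\beta^2\sqrt T}{\delta},\quad \tau=\frac{s\log|\Pi|}{\delta^4}.
$$

We define a rollout share $\xi(y)$ for each advantage $y$ over uniform play. Let $\xi(y)=0$ for $y\le\tau$. For $y\geq\tau$, let
$$
\phi(y)=\pi-D_K+\epsilon\Big(\log\frac y\tau-1+\frac\tau y\Big),\qquad \xi(y)=\frac{K\sin^2(\phi(y)/2)-1}{K-1},
$$
up to the first point $y_1$ where $(y\xi(y))'=1$. Put $\Omega=y_1(1-\xi(y_1))$, and continue with $\xi(y)=1-\Omega/y$ for $y\ge y_1$. Finally, let $g(y)=y\xi(y)$ and $y_2=\Omega/\delta$.

For a block of $n$ rounds and a centering constant $c\in[0,1]$, define
$$
\hat V^{c}(h)=c+\frac1n\sum_t\frac{\mathbf 1\{A_t=h(X_t)\}}{p_t(A_t\mid X_t)}(R_t-c).
$$

**Algorithm 1 (Gradual Rollout).**

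*Phase 1: learn.* Initially all rules are active and an alarm is off. Let $J$ be the largest integer with $2^J\beta\le1$. For $j=J,J-1,\dots,0$, put
$$
\beta_j=2^j\beta,\qquad \ell_j=(4/3)^j\ell,\qquad n_j=\lceil3^{-j}\delta^3T\rceil,\qquad \gamma_j=\sqrt{\ell_j/(Kn_j)},
$$
and run the following epoch.

1. Play $n_j$ rounds. If the alarm is off, use $v_0$. Otherwise use $p_t=K\gamma_jv_0+(1-K\gamma_j)w_t$. Here $w_t$ is the distribution on active rules proportional to $\prod_r\{1+\gamma_j/p_r(h(X_r)\mid X_r)\}$, with $r$ ranging over the earlier rounds of this epoch.
2. Let $\tilde V=\hat V^{0}$, computed from this epoch on the active rules. If the alarm is off and $\max\tilde V-\tilde V(v_0)>4y_2+2\beta_j$, turn it on permanently.
3. If the alarm is on, deactivate every rule with $\tilde V(h)<\max\tilde V-2y_2-2\beta_j$.

Using the last epoch, let $\tilde v(h)\propto e^{\tilde V(h)/s}$ on the active rules, and let $\kappa=s\,\mathrm{KL}(\tilde v\,\|\,\mathrm{Unif}(\Pi))$.

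*Phase 2: roll out.* This phase lasts $T'=\lfloor(1-2\delta)T\rfloor$ rounds. Let $\bar R'$ be its average reward.

- If the alarm is on, play $p=\tilde v$ and set $\hat F=\bar R'-\kappa-\Omega$.
- If the alarm is off, set $\hat y=\tilde V(\tilde v)-\kappa-\tilde V(v_0)$, $\xi=\xi(\hat y)$ and $\eta=g'(\hat y)$. Play $p=(1-\xi)v_0+\xi\tilde v$. Let $q=(1-\eta)v_0+\eta\tilde v$, and let $c$ be the projection of $\tilde V(v_0)$ on $[0,1]$. From the data of this phase, compute
$$
\hat F=\hat V^c(q)-\eta\kappa+g(\hat y)-\eta\hat y .
$$

*Phase 3: settle.* If the alarm is off and $\hat y\le\tau$, play $v_0$ until the end. Otherwise track the surplus $Z_t=\sum_{r\le t}R_r-t\hat F$. In round $t+1$, play $v_0$ if $Z_t>0$ and $\tilde v$ if $Z_t\le0$.

### 3.2 Asymptotic Normality of the Average Reward

Let $\Lambda=Ke^{1/\epsilon}\log|\Pi|$.

**Theorem 1 (Gradual Rollout).** *There are universal constants $\epsilon_0,C_0,C>0$ with the following property. If $\epsilon\le\epsilon_0$ and $T\ge\Lambda^{C_0}$, then under Assumption 1 Algorithm 1 satisfies:*

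*(a)* $\ \mathcal R_T\le\epsilon^{-C}e^{D_K/\epsilon}K(\log|\Pi|)^2\sqrt T$*;*

*(b)* $\ \mathrm{Var}(G_T)\le C\epsilon^2T$*;*

*(c)* $\ \sup_z|\mathbb P(\mathsf t_T\le z)-\Phi(z)|\le C_{\sigma_0}\epsilon^{2/3}$*, where $C_{\sigma_0}$ depends only on $\sigma_0$;*

*(d) in every Gaussian bandit,* $\ T\,\mathrm{Var}(\bar R_T)\le1+\epsilon^2+C\epsilon^4$.

The proof is in Appendix A.1. Letting $\epsilon=\epsilon_T$ tend to zero slowly enough gives the following.

**Corollary 1 (Uniformly Valid t-Test).** *Fix $K,\Pi,\sigma_0$ and any $\omega_T\to\infty$. There are algorithms with $\sup_P\mathcal R_T\le\omega_T\sqrt T$ for all large $T$ whose t-test is uniformly valid under Assumption 1.*

Thus $\bar R_T\pm z_{1-\alpha/2}\hat\sigma/\sqrt T$ has limiting coverage exactly $1-\alpha$. The analyst needs only the list of rewards. No gap condition, margin condition or reward model is assumed.

### 3.3 Extension to Logarithmic Regret

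Algorithm 1 gives up reward of order $\sqrt T$ even when the best arm is obvious. Uniform validity does not require this.

**Corollary 2 (Lai–Robbins Constant).** *In multi-armed bandits, the algorithms of Corollary 1 can be chosen so that, in addition, every fixed environment with a unique best arm satisfies*
$$
\limsup_{T\to\infty}\frac{\mathcal R_T}{\log T}\le\sum_{a:\,\mu_a<\mu^*}\frac2{\mu^*-\mu_a}.
$$

For Gaussian rewards this is the optimal constant of Lai and Robbins (1985). The proof is in Appendix A.2.

### 3.4 Extension to Nonparametric Rewards

Let $\mathcal X=[0,1]^k$, and suppose the conditional mean rewards are $\nu$-Hölder with a fixed constant, where $0<\nu\le1$. Measure regret against the best action for each context. The minimax rate is $T^{(\nu+k)/(2\nu+k)}$; see Rigollet and Zeevi (2010), whose binning device we use.

**Corollary 3 (Nonparametric Bandits).** *For any $\omega_T\to\infty$, there are algorithms with worst-case regret at most $\omega_TT^{(\nu+k)/(2\nu+k)}$ for all large $T$ whose t-test is uniformly valid over this class under Assumption 1. The context distribution is arbitrary and unknown.*

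Here the regret can be polynomially larger than $\sqrt T$, while its fluctuations are $o(\sqrt T)$. The proof is in Appendix A.3.

## 4 Limits of Average Reward Inference: Gaussian Reward Distributions

### 4.1 Wald Intervals under Minimax Regret

One might hope to keep $O(\sqrt T)$ regret by changing the estimator or its standard error. Fix an arm $a$, and let $N_a$ be its number of pulls. Let $P_{T,x}$ be the Gaussian bandit in which arm $a$ has mean $\frac12+x/\sqrt T$ and all other arms have mean $\frac12$.

**Theorem 2 (Wald Inference Forces Local Indifference).** *Take any sequence of algorithms, estimators $\hat\theta_T$ and standard errors $\hat s_T>0$. Assume that for some $C,\gamma>0$,*
$$
\limsup_T\ \mathbb P_{T,0}(\sqrt T\hat s_T>u)\le Ce^{-u^\gamma}\qquad\text{for all }u>0.\tag{2}
$$
*Suppose that $(\hat\theta_T-\theta_T)/\hat s_T\Rightarrow N(0,1)$ under $P_{T,x}$ for every $x$ in some interval $[0,x_0]$ with $x_0>0$. Then*
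$$
\mathbb E_{T,x}[N_a/T]-\mathbb E_{T,0}[N_a/T]\to0\qquad\text{for every }x\in\mathbb R.
$$
*Consequently, $\sup_P\mathcal R_T/\sqrt T\to\infty$ over Gaussian bandits.*

The proof is in Appendix A.4. The t-test satisfies (2), so Corollary 1 is sharp.

Greedy play with a constant exploration probability violates the first conclusion, as does clipped Thompson sampling. When $|x|$ is large, their forced exploration identifies arm $a$ as the best or the worst early in the run. For these algorithms, no Wald interval satisfying (2) is uniformly exact at all levels, whether or not it comes from a simulator. This is consistent with the fixed-horizon theory of BSI, and it does not exclude conservative intervals.

### 4.2 The Price of Precision

A fixed allocation estimates its own value with mean squared error $1/T$. The next proof shows that no algorithm and estimator can improve on this asymptotically in the worst case.

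Let $\mathcal R_T^*(\epsilon)$ be the infimum of the worst-case regret among algorithms that admit *some* estimator with
$$
\sup_P\mathbb E(\hat\theta-\theta_T)^2\le(1+\epsilon^2)/T.
$$
Both worst cases are taken over Gaussian bandits.

**Theorem 3 (Exact Exponential Price).** *For each $K\ge2$ there is a constant $C_K$ such that, for all small enough $\epsilon$ and all $T\ge T_0(K,\epsilon)$,*
$$
\epsilon^{C_K}\,e^{D_K/\epsilon}\sqrt T\ \le\ \mathcal R_T^*(\epsilon)\ \le\ \epsilon^{-C_K}\,e^{D_K/\epsilon}\sqrt T .
$$
*The upper bound is attained by Algorithm 1 with $\hat\theta=\bar R_T$.*

For two arms the exponent is $\pi/(2\epsilon)$. The lower bound assumes no symmetry or stability of the algorithm, and it allows biased estimators. The proof is in Appendix A.5.

## 5 Discussion

With finitely many policies, exact Wald inference on a bandit's own value becomes possible as soon as the regret may exceed $\sqrt T$ by a diverging factor. The t-test then suffices. Simulation remains relevant when the algorithm cannot be chosen, or when a different algorithm is to be evaluated.

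The construction establishes what is achievable and is not tuned for practice. Its powers of $\epsilon$ are large, and its dependence on $K$ and $\log|\Pi|$ is polynomially worse than the usual $\sqrt{K\log|\Pi|}$. We have not shown that this loss is necessary, nor that $\omega_T$ is necessary in Corollary 3.

## A Theory Results

We write $\|\cdot\|_r$ for the $L^r$ norm, $z_+=\max(z,0)$ and $z_-=(-z)_+$. The constant $C$ may change from line to line.

### A.1 Proof of Theorem 1: Gradual Rollout

We take $\epsilon_0$ small enough and $C_0$ large enough. The definitions give
$$
\beta^2/s=\delta/\sqrt T,\qquad \beta\le\delta s,\qquad 0\le\kappa\le s\log|\Pi|=\delta^4\tau,\qquad |\Pi|e^{-\ell}\le\Lambda^{-1/(3\epsilon)}.\tag{3}
$$
Let $t_0$ and $t_1$ be the ends of Phases 1 and 2. Since $3^{-j}\delta^3T\ge1$ for $j\le J$, we have $t_0\le3\delta^3T$. Phase 3 therefore has length $n=T-t_1\in[\delta T,3\delta T]$.

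**Lemma 1 (Schedule).**

*(a) The function $\xi$ is nondecreasing, and $0\le\xi\le g'\le1$. Moreover, $g'$ is $(C/\tau)$-Lipschitz and $(g')^2\le Cg/\tau$.*

*(b) We have $\tau\le\Omega\le y_1\le\min\{y_2,\tau e^{1+D_K/\epsilon}\}$. Also, $y-g(y)\le\Omega$ for all $y$; $\ y-g(y)\ge\tau$ for $y\ge\tau$; and $\xi(y)\le1-\delta/5$ for $y\le5y_2$.*

*(c) Let $w$ be a distribution on the actions and $y\in\mathbb R$. The vectors $p_a=\frac{1-\xi(y)}K+\xi(y)w_a$ and $q_a=\frac{1-g'(y)}K+g'(y)w_a$ satisfy $\sum_a(q_a-p_a)^2/p_a\le\epsilon^2$.*

*Proof.* Let $S=(1+(K-1)\xi)/K$ and $Q=S+yS'=(1+(K-1)g')/K$. On $[\tau,y_1]$,
$$
S=\sin^2(\phi/2),\qquad Q-S=\tfrac\epsilon2(1-\tau/y)\sin\phi=\epsilon(1-\tau/y)\sqrt{S(1-S)}.\tag{4}
$$
This formula gives $Q>1$ just before $\phi$ reaches $\pi$. Hence $y_1$ exists, $\phi(y_1)<\pi$, and $y_1\le\tau e^{1+D_K/\epsilon}$.

The first claims of (a) follow from (4), because $g'=0$ below $\tau$ and $g'=1$ above $y_1$. The last claim holds for any nonnegative function on $\mathbb R$ with a Lipschitz derivative.

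The function $y-g(y)$ is nondecreasing. It equals $\tau$ at $\tau$ and equals $\Omega$ from $y_1$ on. At $y_1$, (4) gives $1-S=\epsilon^2(1-\tau/y_1)^2S$. Thus $S(y_1)\ge1/(1+\epsilon^2)$, which forces $y_1\ge2\tau$. It follows that $\Omega/y_1\ge1-S(y_1)\ge\epsilon^2/8\ge\delta$. So $y_1\le y_2$ and $\xi(5y_2)=1-\delta/5$. This proves (b).

The sum in (c) is convex in $w$. At a point mass it equals $(Q-S)^2/\{S(1-S)\}$, which is at most $\epsilon^2$ for $y\le y_1$ by (4). For $y\ge y_1$ it equals $(1-S)/S$, which decreases in $y$. ∎

In particular, $y_2\le\Lambda^C/\sqrt T$.

**Lemma 2 (Importance Weighting).** *Consider a block of $m$ rounds and a constant $c\in[0,1]$ fixed beforehand. Suppose that $b_t=p_t(h(X_t)\mid X_t)$ satisfies $b_t\ge\lambda>0$ and $\sum_t1/b_t\le B$ surely. Then, for $z>0$,*
$$
\mathbb P\Big(|\hat V^c(h)-V(h)|>\frac{4\lambda B}m+\frac z{\lambda m}\Big)\le2e^{-z}.
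$$

*Proof.* Let $I_t$ be the $t$-th summand of $\hat V^c(h)$, and let $\mu_t=\mathbb E[R_t(h(X_t))\mid X_t]$. For $|u|\le1$, sub-Gaussianity gives
$$
\mathbb E\big[e^{u(R_t(h(X_t))-c)}\mid X_t\big]\le1+u(\mu_t-c)+3u^2 .
$$
Take $u=\pm\lambda/b_t$. Given the past and $X_t$, this yields $\mathbb Ee^{\pm\lambda I_t}\le\exp\{\pm\lambda(\mu_t-c)+3\lambda^2/b_t\}$. Hoeffding's lemma for $\mu_t\in[0,1]$ then shows that
$$
\exp\Big\{\pm\lambda\sum_t(I_t-V(h)+c)-4\lambda^2\sum_t1/b_t\Big\}
$$
is a supermartingale. Apply Markov's inequality. ∎

Define the deterministic quantities
$$
Y=s\log\Big(\frac1{|\Pi|}\sum_he^{V(h)/s}\Big),\qquad y=Y-V_0,\qquad F=V_0+g(y).
$$
Then $V^*-\delta^4\tau\le Y\le V^*$. By Lemma 1, $V^*-2\Omega\le F\le V^*$.

Let $e_j$ be the largest error of $\tilde V$ over the rules active during epoch $j$. Put $W=\sum_j(e_j-\beta_j)_+$ and $\Gamma=y_2+W$.

**Lemma 3 (Learning Phase).**

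*(a) $\mathbb P(W>0)\le C|\Pi|e^{-\ell}$ and $\|W\|_4\le C\beta$.*

*(b) Always, $G_{t_0}\le C\delta^3T\Gamma$ and $V^*-V(\tilde v)\le C\Gamma$. If the alarm stays off, then $V^*-V_0\le C\Gamma$ and $\hat y\le5y_2$.*

*(c) If $W=0$, then an alarm implies $V^*-V_0>4y_2$. With or without an alarm, $W=0$ implies*
$$
0\le Y-\{V(\tilde v)-\kappa\}\le C\delta/\sqrt T.\tag{5}
$$

*Proof.* (a) Note that $K\gamma_j\le\beta_j/25$. In an epoch with the alarm on, each round multiplies the total unnormalized weight by
$$
1+\gamma_j\sum_a\frac{w_t(a\mid X_t)}{p_t(a\mid X_t)}\le1+2K\gamma_j.
$$
Since $\log(1+z)\ge z/2$ on $[0,1]$, every active rule satisfies
$$
\sum_t1/b_t\le4Kn_j+2\log|\Pi|/\gamma_j\le6Kn_j.
$$
The same bound holds under uniform play. Apply Lemma 2 with $\lambda=\gamma_j$ and $z=u\ell_j$, conditionally on earlier epochs. It gives
$$
\mathbb P(e_j>u\beta_j)\le2|\Pi|e^{-u\ell_j}\qquad\text{for }u\ge1.
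$$
Thus $\|(e_j-\beta_j)_+\|_4\le C2^j\beta(|\Pi|e^{-\ell_j})^{1/4}$. Summing these bounds over $j$ proves (a).

(b) Suppose the best active rule is removed in epoch $j$. The empirical leader remains, and its value is lower by at most $2(e_j-\beta_j)_+$. So some active rule always has gap at most $2W$. After epoch $j$, there are two cases.

- If the alarm is on, all active gaps are at most $2y_2+4\beta_j+4W$.
- If it is off, $V^*-V_0\le4y_2+4\beta_j+2W$.

Each round of epoch $j$ therefore costs at most $C(\Gamma+\beta_j)$. This includes the first epoch, because $\beta_J>1/2$. Summing gives the bound on $G_{t_0}$.

The distribution $\tilde v$ maximizes $\tilde V(w)-s\,\mathrm{KL}(w\,\|\,\mathrm{Unif}(\Pi))$ over distributions $w$ on the active rules. Hence $\tilde V(\tilde v)\ge\max\tilde V-s\log|\Pi|$, which gives $V^*-V(\tilde v)\le C\Gamma$. With no alarm, $\hat y\le4y_2+2\beta\le5y_2$.

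(c) The first claim is immediate. Let $v(h)\propto e^{V(h)/s}$ on all of $\Pi$. The middle expression in (5) equals $s\,\mathrm{KL}(\tilde v\,\|\,v)$.

When $W=0$, removed rules have gaps above $2y_2$. Their total $v$-mass is thus at most $|\Pi|e^{-2y_2/s}\le e^{-\ell}$. On the active set, $\tilde v$ is an exponential tilt of $v(\cdot\mid\text{active})$ by a function $f$ with $|f|\le\beta/s$. The divergence of this tilt is $\int_0^1t\,\mathrm{Var}_t(f)\,dt\le\beta^2/(2s^2)$, where $\mathrm{Var}_t$ is taken under the tilt by $tf$. By (3),
$$
s\,\mathrm{KL}(\tilde v\,\|\,v)\le\beta^2/(2s)+2se^{-\ell}\le C\delta/\sqrt T.\qquad∎
$$

Next put
$$
u=V(\tilde v)-\hat F,\qquad d=\hat F-V_0,\qquad M^*=\max_{t_1\le t\le T}|M_t-M_{t_1}|.
$$

**Lemma 4 (Settling Phase).** *When Phase 3 tracks the surplus,*
$$
\begin{aligned}
Z_T&\le(Z_{t_1}-nd)_++nd_-+|u|+2M^*,\\
-Z_T&\le(-Z_{t_1}-nu)_++nu_-+|d|+2M^*.
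\end{aligned}
$$

*Proof.* The increment of $Z_t-M_t$ is $-d$ when $Z_t>0$ and $u$ otherwise. If $Z_t>0$ for all $t_1\le t<T$, then $Z_T\le Z_{t_1}-nd+M^*$. Otherwise, sum the increments from the last $t<T$ with $Z_t\le0$. The second inequality is symmetric. ∎

Let $\bar F$ be the conditional mean of $\hat F$ given Phase 1. Put $U=\hat F-\bar F$ and $U_0=\bar R'-V(p)$. With an alarm, $U=U_0$. Without one, $U=\hat V^c(q)-V(q)$.

**Lemma 5 (Linearization).** $\ \|T\bar R_T-TF-TU\|_2\le C\sqrt{\delta T}$.

*Proof.* The variable in question equals $T(\bar F-F)+Z_T$. Let $\mathcal E$ be the event that all of the following hold:

- $W=0$;
- $|U_0|\le\beta$;
- if there is no alarm, $\max_h|\hat V^c(h)-V(h)|\le\beta$ in Phase 2.

Without an alarm, Lemmas 1(b) and 3(b) give $p(a\mid x)\ge\delta/(5K)$. So Lemma 2 applies with $B=5KT'/\delta$, $\lambda=\sqrt{\delta\ell/(KT')}$ and $z=\ell$. Together with Lemma 3(a) and a sub-Gaussian bound for $U_0$, this gives $\mathbb P(\mathcal E^c)\le C|\Pi|e^{-\ell}$.

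Define
$$
N=|M_{t_0}|+\delta T|U_0|+M^*+\delta\sqrt T.
$$
Doob's inequality gives $\|N\|_2\le C\sqrt{\delta T}$. We show that on $\mathcal E$,
$$
|\bar F-F|\le C\delta/\sqrt T\qquad\text{and}\qquad|Z_T|\le CN.\tag{6}
$$
On $\mathcal E$, the terms $|u|$ and $|d|$ in Lemma 4 are bounded by a constant, and hence by $N$.

*Case 1: alarm.* Here $y\ge3y_2$, so $F=Y-\Omega$. Since $\bar F=V(\tilde v)-\kappa-\Omega$, (5) gives the first claim.

We have $u=\Omega+\kappa-U_0\in[0,2\Omega]$ and $d\ge2y_2$. Lemma 3(b) gives
$$
Z_{t_1}=T'(\Omega+\kappa)+O(\delta^3Ty_2)+M_{t_0}.
$$
Since $\delta y_2=\Omega$, it follows that $-N\le Z_{t_1}\le2T\Omega+N\le nd+N$. Lemma 4 gives the second claim.

*Case 2: no alarm.* By (5), $|\hat y-y|\le C\beta$ and
$$
\bar F=V_0+g(\hat y)+g'(\hat y)(y-\hat y)+O(\delta/\sqrt T).
$$
The Taylor remainder is $O(\beta^2/\tau)$ by Lemma 1(a). This proves the first claim.

If $\hat y\le\tau$, then every round uses $v_0$ and $\hat F=\bar R'$, so $|Z_T|\le CN$ directly.

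Now suppose $\hat y>\tau$, and write $\hat g=g(\hat y)=\xi\hat y$. We use three facts: $\hat V^c(p)=\bar R'$, $\ \xi\le\eta$, and $\hat V^c(\tilde v)-\hat V^c(v_0)=\hat y+\kappa+O(\beta)$. They give
$$
\hat F-\bar R'=-\xi\kappa+O(\eta\beta),\qquad d=\hat g+U_0+O(\eta\beta),\qquad u=\hat y-\hat g+\kappa+O(\beta).
$$
By (3) and Lemma 1(a),
$$
\xi\kappa\le\delta^4\hat g,\qquad \eta\beta\le C\beta\sqrt{\hat g/\tau}\le\delta^3\hat g+C\delta^2/\sqrt T .
$$
By Lemma 1(b), $\hat y-\hat g\ge\max\{\tau,\delta\hat g/5\}$. Finally, Phase 1 was uniform, so $Z_{t_1}=M_{t_0}-t_0d+T'(\bar R'-\hat F)$. Combining these relations yields
$$
|Z_{t_1}|\le C\delta^3T\hat g+CN,\qquad nd\ge\tfrac12\delta T\hat g-CN,\qquad nu\ge\tfrac1{10}\delta^2T\hat g .
$$
For small $\delta$, Lemma 4 completes the proof of (6).

*The complement of $\mathcal E$.* Lemma 3(b) always gives $G_{t_1}\le CT\Gamma$ and $|\bar F-V^*|\le C\Gamma$. Hence
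$$
|u|\le C\Gamma+|U|,\qquad |d|\le1+|u|,\qquad |Z_{t_1}|\le CT(\Gamma+|U|)+|M_{t_1}|.
$$
Since $G_T\ge0$, we have $Z_T\le T(V^*-\hat F)+M_T$. Lemma 4 bounds $Z_T$ from below when the surplus is tracked. When it is not tracked, $G_T\le CT\Gamma$. In all cases,
$$
T|\bar F-F|+|Z_T|\le C\{T\Gamma+T|U|+\max_t|M_t|+1\}.
$$
The importance weights in $U$ are at most $5K/\delta$, so the right side has $L^4$ norm at most $\Lambda^C\sqrt T$. By Hölder's inequality and (3), its $L^2$ norm on $\mathcal E^c$ is at most $\Lambda^C\sqrt T\,\mathbb P(\mathcal E^c)^{1/4}\le\delta\sqrt T$. ∎

**Proof of Theorem 1.** (a) Since $\mathbb EU=0$, Lemma 5 gives $T|\theta_T-F|\le C\sqrt{\delta T}$. Thus $\mathcal R_T\le2T\Omega+C\sqrt{\delta T}$, and Lemma 1(b) gives the claim.

(b) Without an alarm, $U-U_0$ is the centered average of $(q/p-1)(R_t-c)$, where the ratio is evaluated at $(A_t,X_t)$. By Lemma 1(c), its conditional variance is at most $2\epsilon^2/T'$. Also, $\|TU_0-M_T\|_2\le C\sqrt{\delta T}$. Since $G_T=TV^*-T\bar R_T+M_T$, Lemma 5 yields
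$$
\|G_T-T(V^*-F)\|_2\le C\epsilon\sqrt T.\tag{7}
$$

(c) Given Phase 1, the Phase 2 rewards are i.i.d. with some variance $\sigma_p^2\in[\sigma_0^2,2]$. All rewards have uniformly bounded fourth moments, and the other two phases contain at most $4\delta T$ rounds. With the bounds above, this gives
$$
\|\sqrt T(\bar R_T-\theta_T)-\sqrt{T'}U_0\|_2\le C\epsilon,\qquad\mathbb E|\hat\sigma^2-\sigma_p^2|\le C\delta.
$$
Both errors are at most $\epsilon^{2/3}$ outside an event of probability $C\epsilon^{2/3}$. The Berry–Esseen theorem, applied to $\sqrt{T'}U_0/\sigma_p$ conditionally on Phase 1, proves (c).

(d) Without an alarm, $\mu^*-\mu_a\le K(V^*-V_0)$, so $|\mu_a-c|\le CK\Gamma$ for every arm. The conditional variance of $\sqrt{T'}U$ is then at most
$$
\sum_a\frac{q_a^2}{p_a}\{1+(\mu_a-c)^2\}\le(1+\epsilon^2)(1+CK^2\Gamma^2).
$$
With an alarm, it is at most $1+V^*-V(\tilde v)\le1+C\Gamma$. Hence $T\,\mathbb EU^2\le1+\epsilon^2+C\delta$. Lemma 5 and $\sqrt\delta=\epsilon^4$ finish the proof. ∎

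### A.2 Proof of Corollary 2: Lai–Robbins Constant

Let $\epsilon_T\to0$ so slowly that every fixed power of $\Lambda$ is $o(\min\{\omega_T,\log T\})$. Put
$$
m=\lceil T^{0.4}\rceil,\qquad T''=T-(K+1)m,\qquad w(z)=\min\{1,(2-T^{0.1}z)_+\}.
$$
Let $\hat\mu_{a,n}$ be the mean of the first $n$ rewards of arm $a$. Write $\Delta_a=\mu^*-\mu_a$, and let $\Delta$ be the difference between the two largest means. The algorithm is as follows.

1. Run UCB with index $\hat\mu_{a,n}+\sqrt{2\log T/n}$ for $m$ rounds. Let $\mathcal B$ be the event that all arms but one have at most $\log^2T$ pulls. On $\mathcal B$, continue with UCB to the end.
2. Otherwise pull each arm $m$ more times. Let $\hat\Delta$ be the difference between the two largest of these new sample means.
3. Run Algorithm 1 afresh with horizon $\lfloor w(\hat\Delta)^2T''\rfloor$, skipping it if this is less than $m$. Use the leader from step 2 in the remaining rounds.

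**Fixed environments.** We use the standard UCB argument. Let $\chi\ge0$ be the largest amount by which the index of a fixed best arm falls below $\mu^*$. For $\gamma>0$,
$$
\mathbb P(\chi>\gamma)\le T^{-1}\sum_{n\ge1}e^{-n\gamma^2/2}\le\frac2{T\gamma^2}.
$$
If $\gamma<\Delta_a/2$ and $n\ge2\log T/(\Delta_a-2\gamma)^2$, then a full UCB run satisfies
$$
\mathbb P(N_a>n)\le\frac2{T\gamma^2}+e^{-n\gamma^2/2}.\tag{8}
$$
Hence $\mathbb EN_a\le2\log T/(\Delta_a-2\gamma)^2+1+4/\gamma^2$. In a fixed environment with $\Delta>0$, (8) also gives $\mathbb P(\mathcal B^c)=O(1/T)$. Letting $T\to\infty$ and then $\gamma\to0$ proves the logarithmic bound.

**The UCB branch is uniformly negligible.** We claim that, uniformly over environments and for large $T$,
$$
\mathbb E[G_T\mathbf 1_{\mathcal B}]=o(\sqrt T),\qquad w(\Delta)\,\mathbb P(\mathcal B)\le T^{-1/5}.\tag{9}
$$
If $\Delta>2T^{-0.1}$, then $w(\Delta)=0$. Taking $\gamma=\Delta_a/4$ in (8) bounds the UCB regret by $O(T^{0.1}\log T)$.

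Suppose instead that $\Delta\le2T^{-0.1}$. Consider two events.

- Except with probability $K/T$, we have $\hat\mu_{a,n}\le\mu_a+2\sqrt{\log T/n}$ for all $a$ and all $n\le T$.
- Except with probability $KT^{-1/4}\log^2T$, we have $\hat\mu_{a,n}\ge\mu_a-\sqrt{\log T/(2n)}$ for all $a$ and all $n\le\log^2T$.

Suppose both events and $\mathcal B$ occur. Throughout step 1, one of the two best arms has index at least $\mu^*-2T^{-0.1}+(2\log T)^{-1/2}$. The most pulled arm is at some point selected with index at most $\mu^*+4\sqrt{2\log T/m}$. This is impossible for large $T$, so $\mathbb P(\mathcal B)\le T^{-1/5}$.

On the first event, UCB has $G_T\le K+T\chi+8\sqrt{KT\log T}$. Moreover,
$$
\mathbb E[T\chi\mathbf 1_{\mathcal B}]\le T\int_0^\infty\min\Big\{\mathbb P(\mathcal B),\frac2{T\gamma^2}\Big\}\,d\gamma\le3\sqrt{T\,\mathbb P(\mathcal B)}.
$$
This proves (9).

**Uniform validity.** Except with probability $O(1/T)$, all sample means in step 2 are accurate to within $T^{-0.2}\log T$.

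If $\Delta\le T^{-0.1}/2$, then Algorithm 1 is run with horizon $T''$, except with probability $O(T^{-1/5})$. By (9), the expected pseudo-regret differs from that of this run by $o(\sqrt T)$. The first $(K+1)m$ rounds are negligible, so Theorem 1(c) applies.

If $\Delta>T^{-0.1}/2$, then on the accuracy event the leader in step 2 is the best arm $a^*$. For every horizon $n\in[m,T]$, we have $y\ge y_1$ and $Y=\mu^*-s\log K+O(sKe^{-\Delta/s})$. Therefore
$$
n(\mu^*-F)=\lambda\sqrt n+o(1),\qquad\text{where }\lambda=\sqrt n\,(\Omega+s\log K).
$$
The number $\lambda$ does not depend on $n$, and $\lambda\le\log T$. Also, $|w(\hat\Delta)-w(\Delta)|\le2T^{-0.1}\log T$ on the accuracy event. So (7) and (9) give
$$
\mathbb E\big|G_T-\lambda w(\Delta)\sqrt T\big|=o(\sqrt T).
$$

The expected number of suboptimal pulls is at most $\mathbb EG_T/\Delta=o(T)$. Hence $M_T=\sum_t\{R_t(a^*)-\mu^*\}+o_P(\sqrt T)$, and $\hat\sigma^2$ consistently estimates the variance of $a^*$. Now (1) and the Berry–Esseen theorem give uniform validity. The worst-case regret bound follows from (9) and Theorem 1(a). ∎

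### A.3 Proof of Corollary 3: Nonparametric Bandits

Take $\Pi$ to be the constant rules, and let $\epsilon_T\to0$ as in Appendix A.2. By Theorem 1, a run of horizon $n$ has $\|G_n\|_2\le L\sqrt n$, where $L=\Lambda^C\to\infty$.

Partition $[0,1]^k$ into $B\asymp T^{k/(2\nu+k)}$ equal cubes, and set $n=\lfloor T/(BL^3)\rfloor$. Within each cube, run fresh copies of Algorithm 1 with horizon $n$, one after another. The regret is at most
$$
(T/n+B)L\sqrt n+CTB^{-\nu/k}\le CL^{5/2}T^{(\nu+k)/(2\nu+k)}.
$$

Let $G_t$ now be the total pseudo-regret relative to the best constant action in each cube. Given the cube labels of all $T$ contexts, the runs are independent, and at most $B$ of them are incomplete. The conditional variance of $G_T$ is therefore at most $C\epsilon^2T+BL^2n=o(T)$.

Its conditional mean is $\sum_jf_j(N_j)$, where $N_j$ counts the visits to cube $j$. Each $f_j$ is nondecreasing and satisfies
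$$
|f_j(i)-if_j(n)/n|\le f_j(n)\le L\sqrt n\qquad\text{for all }i.
$$
Nondecreasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev and Proschan, 1983). Hence
$$
\mathrm{Var}\Big(\sum_jf_j(N_j)\Big)\le2L^2T/n+2BL^2n=o(T).
$$
Thus $\mathrm{Var}(G_T)=o(T)$.

Let $\bar V$ be the value of the best cube-wise constant rule, and put $\zeta_t=R_t+G_t-G_{t-1}-\bar V$. These are martingale differences with bounded fourth moments and variances at least $\sigma_0^2$. The increments of $G_t$ lie in $[0,1]$ and $\mathbb EG_T=o(T)$. Therefore
$$
T(\bar R_T-\theta_T)=\sum_t\zeta_t+o_P(\sqrt T),\qquad\hat\sigma^2=T^{-1}\sum_t\zeta_t^2+o_P(1).
$$

Given the labels, $\sum_t\zeta_t^2$ has variance at most $Cn^2(T/n+B)=o(T^2)$. Its conditional mean is $\sum_jN_jc_j+O(Bn)$ for bounded deterministic numbers $c_j$. So $T^{-1}\sum_t\zeta_t^2$ is within $o_P(1)$ of its expectation.

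Take any sequence of environments, and pass to a subsequence along which this expectation converges. The martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2) applies: the normalized sum of squares converges in probability to a positive constant, and $\max_t|\zeta_t|/\sqrt T\to0$ in $L^2$. It gives $\mathsf t_T\Rightarrow N(0,1)$, which proves uniform validity. ∎

### A.4 Proof of Theorem 2: Wald Inference Forces Local Indifference

We may assume $\gamma\le1$. Define
$$
Z_T=\frac1{\sqrt T}\sum_{t:A_t=a}(R_t-\tfrac12),\quad S_T=\frac{N_a}T,\quad W_T=\frac{\hat\theta_T-\frac12}{\hat s_T},\quad B_T=\frac1{\sqrt T\hat s_T}.
$$
The likelihood ratio of the data under $P_{T,x}$ relative to $P_{T,0}$ is $L_T(x)=\exp(xZ_T-x^2S_T/2)$. Since $0\le S_T\le1$, we have $\mathbb E_{T,0}e^{xZ_T}\le e^{x^2/2}$. All positive and negative moments of $L_T(x)$ are therefore bounded in $T$. In particular, the two sequences of laws are mutually contiguous.

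Put $p_T(x)=\mathbb E_{T,x}S_T$. Under $P_{T,x}$, the Wald statistic equals $W_T-B_T\,x\,p_T(x)$.

**Passing to a limit.** Suppose that $|p_T(x)-p_T(0)|$ stays away from zero along a subsequence, for some $x$. Pass to a further subsequence on which $(Z_T,S_T)\Rightarrow(Z,S)$ under $P_{T,0}$. Let $L(x)=\exp(xZ-x^2S/2)$. By uniform integrability,
$$
p_T(x)\to p(x)=\mathbb E[SL(x)]\qquad\text{for all real }x.
$$
The function $p$ is entire and nonconstant, and it maps $\mathbb R$ into $[0,1]$. Let $f(x)=xp(x)$, and choose $x_1\in(0,x_0]$ with $f(x_1)\ne0$.

By contiguity, both $W_T$ and $W_T-B_Tx_1p_T(x_1)$ are tight under $P_{T,0}$. Hence $B_T$ is tight, and we may assume joint convergence to $(Z,S,W,B)$. By uniform integrability again, for each $x\in[0,x_0]$,
$$
W-Bf(x)\sim N(0,1)\quad\text{under the measure }L(x)\,d\mathbb P.\tag{10}
$$

Apply (10) at $0$ and at $x_1$, using Cauchy–Schwarz and $\mathbb E[L(x_1)^{-1}]<\infty$. It follows that $W$ and $W-Bf(x_1)$ have all exponential moments under $\mathbb P$. The same is then true of $B$.

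**Analytic continuation.** The function $x\mapsto\mathbb E[L(x)e^{W-Bf(x)}]$ is therefore entire. By (10), it equals $e^{1/2}$ on $[0,x_0]$, and hence on all of $\mathbb C$.

Take a complex $x$ with $u=\mathrm{Re}\,f(x)\ge1$. By (2) and the portmanteau theorem,
$$
\mathbb Ee^{-3Bu}\le e^{-3\sqrt u}+\mathbb P(B<u^{-1/2})\le Ce^{-u^{\gamma/2}}.
$$
Hölder's inequality now gives
$$
e^{1/2}\le\|L(x)\|_3\,\|e^W\|_3\,\|e^{-Bu}\|_3\le C\exp\{2|x|^2-u^{\gamma/2}/3\}.
$$
Thus $\mathrm{Re}\,f(x)\le C(1+|x|)^{4/\gamma}$ on $\mathbb C$. By the Borel–Carathéodory inequality, $f$ is a polynomial. Then $p$ is a polynomial that is bounded on $\mathbb R$, so it is constant. This contradiction proves the first claim.

**Regret.** For $x>0$, the regrets under $P_{T,x}$ and $P_{T,-x}$ add up to
$$
x\sqrt T\,\{1-p_T(x)+p_T(-x)\}=(x+o(1))\sqrt T.
$$
Since $x$ is arbitrary, the second claim follows. ∎

### A.5 Proof of Theorem 3: Exact Exponential Price

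The sample mean is unbiased for $\theta_T$. So the upper bound follows from Theorem 1(a) and (d), applied with $\epsilon-\epsilon^2$ in place of $\epsilon$.

For the lower bound, take an algorithm and an estimator that meet the precision constraint. We may project the estimator on $[0,1]$. Let $R\ge1$ be the smallest number such that the worst-case regret is at most $R\sqrt T$. We may assume $R\le e^{\pi/\epsilon}$, since otherwise there is nothing to prove. Set $X=R/\epsilon^2$.

Consider the mean vectors
$$
\mu=(c\mathbf 1+xe_a)/\sqrt T,\qquad 0\le c\le\sqrt T/2,\quad0\le x\le X.
$$
Let $p(c,x)=\mathbb E_{c,x}[N_a/T]$, so that $\sqrt T\theta_T=c+xp$. An overline denotes the uniform average over $c$. At $x=0$ the environment does not depend on $a$, so we can choose $a$ with $\bar p(0)\le1/K$. Below, $o(1)$ refers to $T\to\infty$ and is uniform in $x$, the algorithm and the estimator.

**Step 1: the error is close to the total noise.** The scores for $c$ and $x$ are
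$$
Z=T^{-1/2}\sum_t(R_t-\mu_{A_t}),\qquad Z_a=T^{-1/2}\sum_{t:A_t=a}(R_t-\mu_a).
$$
They have mean zero, with $\mathbb EZ^2=1$ and $\mathbb E[ZZ_a]=\mathbb EZ_a^2=p$.

Let $m(c,x)=\sqrt T\,\mathbb E\hat\theta$ and $\mathsf e=\sqrt T(\hat\theta-\theta_T)$. Differentiating the Gaussian likelihood gives $\partial_cm=\mathbb E[\mathsf eZ]$ and $\partial_xm=\mathbb E[\mathsf eZ_a]$. Since $|m-c|\le x+2$, integration over $c$ gives $\overline{\mathbb E[\mathsf eZ]}=1+o(1)$. At $x=0$, this already shows that the worst-case mean squared error is at least $(1-o(1))/T$, whatever the regret.

For $\rho=\mathsf e-Z$, we obtain
$$
\overline{\mathbb E\rho^2}\le\epsilon^2+o(1),\qquad\overline{\mathbb E[\rho Z]}=o(1).\tag{11}
$$

**Step 2: a differential inequality.** Let $H(x)=\overline{m-c}$. Then $H-x\bar p=\overline{\mathbb E\rho}$, so $|H-x\bar p|\le\epsilon+o(1)$. Also, $\overline{\mathbb E(Z_a-\bar pZ)^2}=\bar p(1-\bar p)$. By (11) and Cauchy–Schwarz,
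$$
H'=\bar p+\overline{\mathbb E[\rho(Z_a-\bar pZ)]}+o(1)\le\bar p+\epsilon\sqrt{\bar p(1-\bar p)}+o(1).
$$
Define $r(x)=(H(x)+2\epsilon)/x$ on $[1,X]$. For large $T$,
$$
\bar p+\frac\epsilon{2x}\le r<\bar p+\frac{4\epsilon}x,\qquad xr'=H'-r\le\epsilon\sqrt{\bar p(1-\bar p)}.\tag{12}
$$
In the last inequality, the margin $\epsilon/(2X)$ absorbs the $o(1)$ term.

**Step 3: the initial condition.** Fix $c$, and write $\rho_x$ for $\rho$ as a function of the data at parameter $x$. Directly from the definitions,
$$
\rho_0-\rho_1=p(c,1)-N_a/T.
$$
Since $N_a\le T$, we have $\mathbb E_{c,1}[(d\mathbb P_{c,0}/d\mathbb P_{c,1})^2]\le e$. Taking expectations under $\mathbb P_{c,0}$ therefore gives
$$
p(c,1)-p(c,0)\le(\mathbb E_{c,0}\rho_0^2)^{1/2}+(e\,\mathbb E_{c,1}\rho_1^2)^{1/2}.
$$
Averaging over $c$ and using (11), we get $\bar p(1)\le1/K+3\epsilon$. Then (12) yields
$$
r(1/\epsilon)\le1/K+7\epsilon+\tfrac\epsilon2\log(1/\epsilon).\tag{13}
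$$

**Step 4: integration.** For $x\in[1/\epsilon,X]$, set $u=r/(1+4\epsilon^2)$. By (12), $0<u<1$ and
$$
\bar p(1-\bar p)\le r(1+4\epsilon^2-r)=(1+4\epsilon^2)^2u(1-u).
$$
Hence $xu'\le\epsilon\sqrt{u(1-u)}$. The angle $\psi=2\arcsin\sqrt u$ thus satisfies $\psi'\le\epsilon/x$, and so
$$
\psi(X)-\psi(1/\epsilon)\le\epsilon\log(R/\epsilon).
$$

The regret bound gives $X(1-\bar p(X))\le R$. Hence $r(X)\ge1-\epsilon^2$ and $\psi(X)\ge\pi-C\epsilon$. By (13),
$$
\psi(1/\epsilon)\le\pi-D_K+C_K\,\epsilon\log(1/\epsilon).
$$
Therefore
$$
\log R\ge D_K/\epsilon-C_K\log(1/\epsilon).
$$
For small $\epsilon$ the right side is positive. Then $R>1$, so $R\sqrt T$ is the worst-case regret itself. This proves the lower bound. ∎
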